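# Collaborative PAC Learning on a Sharing Graph: Clique Covers and Entropy Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized collaborative PAC learning, $k$ players with different distributions learn a common target, and every player's classifier may use everyone's samples. We ask what happens when a player may use only the samples of its neighbors in a graph $G$. We determine the worst-case overhead relative to single-player learning, up to factors logarithmic in $k$ and $1/\epsilon$, for every graph. The setting is realizable, the VC dimension is large compared with the graph, and the players may announce a number of bits that does not grow with the dimension.

When the marginal distributions are unknown, the overhead is the fractional clique cover number of $G$. When they are known, it is the best constant $\eta$ in the entropy inequality $\sum_i H(Y_i\mid Y_{N(i)})\le \eta\,H(Y_1,\dots,Y_k)$, where $N(i)$ is the neighborhood of $i$. The two overheads can differ by a polynomial factor in $k$. For every $\xi>0$, both can be $\Omega(k^{1-\xi})$ on graphs of bounded independence number.

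## 1 Introduction

Collaboration is often arranged two parties at a time. Suppose that several hospitals want to predict the same medical outcome, each for its own population. A hospital may let a partner train on its records, yet forbid the partner to pass on those records or a model trained on them. The hospitals then form a graph, and each must build its classifier from the data in its own neighborhood. How many samples do they need in total?

Blum, Haghtalab, Procaccia, and Qiao [3] treat the case in which all data may be pooled. They measure the cost of collaboration by its *overhead*, the ratio between the sample complexity of serving $k$ players and that of serving one. In their personalized setting, they achieve overhead $O(\log k)$.

For a general graph, there are two immediate bounds. Players in an independent set cannot help one another, so the overhead is at least of the order of the independence number $\alpha(G)$. In the other direction, one can partition the graph into cliques and run the algorithm of [3] in each. These bounds can be very far apart: a random graph has independence number $O(\log k)$, but needs $\Omega(k/\log k)$ cliques. The partition also looks wasteful, since each player ignores almost all of its neighbors. We show that whether the ignored neighbors can help depends on what is known about the *unlabeled* data.

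### 1.1 Overview of Results

Let $\rho=\rho(G)$ be the fractional clique cover number. Let $\eta=\eta(G)$ be the least constant such that

$$\sum_{i=1}^k H\big(Y_i\mid Y_{N(i)}\big)\ \le\ \eta\cdot H(Y_1,\dots,Y_k) \tag{1}$$

for all finitely valued random variables $Y_1,\dots,Y_k$. For the complete graph, (1) with $\eta=1$ is Han's inequality [12], so we call $\eta$ the *Han number* of $G$.

We prove the following bounds on the overhead. They hold when the VC dimension is sufficiently large and the players may publicly announce $O(k\log(k/\delta))$ bits, which our algorithms use only to report whether a player is satisfied.

| | Upper bound | Lower bound |
|---|---|---|
| Unknown marginals | $O(\rho\log(2k/\rho))$, Theorem 3.2 | $\Omega(\rho)$, Theorem 4.2 |
| Known marginals | $O(\eta\log(\eta/\epsilon)\log(2k))$, Theorem 3.3 | $\Omega(\eta)$, Theorem 4.4 |

Section 5 compares the parameters, with three consequences.

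- **With unknown marginals, using only cliques is nearly optimal.** If each pair of players shares data independently with probability $0.99$, then with high probability the overhead is still $\Omega(k/\log k)$.
- **Knowing the marginals can help by a polynomial factor.** On an explicit family of graphs, at constant $\epsilon$, it lowers the overhead from $\Omega(k^{0.569})$ to $O(k^{0.431})$. With one-way sharing, the gap can be $k/\log k$ (Appendix D).
- **The independence number governs neither setting.** For each $\xi>0$, there are graphs of bounded independence number with overhead $\Omega(k^{1-\xi})$, even with known marginals.

The main technical results are Theorems 3.3 and 4.2. The first turns any inequality of the form (1) into a learning algorithm. The second hides the target among decoys indexed by the cliques of $G$, so that the data of a player's neighbors says nothing about that player's own labels.

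### 1.2 Related Work

The closest work is [3], whose scheme of learning, testing, and removing satisfied players we reuse. Its bounds for a single shared classifier were improved in [9, 16], and the agnostic case was developed in [10, 17, 18]. Other papers limit the total communication [1, 5] or the number of sampling rounds [11]. None of these restricts which player may use which source. We know of no earlier bounds for that problem beyond the two above.

Graphs of side observations are well studied in online learning, where the independence number often determines the regret [15]. Cesa-Bianchi, Cesari, and Monteleoni [7] study agents who share losses with their neighbors. They obtain tight bounds in terms of the independence number for stochastic activations, and a clique cover upper bound for adversarial ones.

Blum, Haghtalab, Phillips, and Shao [4] introduced equilibria in which each player samples just enough for its own needs, and obtained them by randomized rounding and Brouwer's theorem. We borrow this device. Our contribution is to use conditional entropy as the player's objective, which lets (1) bound the cost of the equilibrium. Their paper also has a three-player example in which one player's marginal encodes another's label, a feature of our lower bounds for unknown marginals.

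The separations in Section 5 adapt ideas from index coding. Blasiak, Kleinberg, and Lubetzky [2] amplified entropy bounds for the five-cycle by lexicographic products. The nearly orthogonal vectors that we use are due to Chawin and Haviv [8].

## 2 Model

Let $\mathcal F$ be a class of binary functions on $\mathcal X$ with VC dimension at most $d$, where $d\ge2$. An instance consists of a target $f^*\in\mathcal F$ and marginals $D_1,\dots,D_k$ on $\mathcal X$. We write $\mathrm{err}_D(f)=\Pr_{x\sim D}[f(x)\ne f^*(x)]$. Throughout, $\epsilon,\delta\in(0,0.1)$, logarithms and entropies are in base 2, and we make the usual measurability assumptions.

The players are the vertices of a known undirected graph $G$ on $[k]$. Let $N(i)$ be the set of neighbors of $i$, and let $N[i]=N(i)\cup\{i\}$. Player $j$ owns an infinite *tape*, whose cells contain independent examples $(x,f^*(x))$ with $x\sim D_j$.

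A *$G$-local algorithm* consists of one program per player and a common random seed. Program $i$ may read the tapes of the players in $N[i]$, each in order, and eventually outputs a classifier $f_i$. The programs interact only through a public *board* of at most $b$ bits. At each turn, the seed and the board determine whether the interaction has ended and, if not, who appends the next bit. When $b=0$, the classifier $f_i$ is a function of the seed and the tapes in $N[i]$ alone. In the setting of *known marginals*, every program is also given $D_1,\dots,D_k$.

The algorithm *$(\epsilon,\delta)$-learns* $\mathcal F$ if, on every instance, with probability at least $1-\delta$ we have $\mathrm{err}_{D_i}(f_i)\le\epsilon$ for all $i$. Let $n_j$ be the number of cells of tape $j$ read by at least one program. The *sample complexity* is the supremum of $\mathbb E\sum_j n_j$ over instances.

A single player needs $\Theta((d+\log(1/\delta))/\epsilon)$ samples [13]. The *overhead* is the optimal sample complexity for the worst class, divided by this quantity. Statements about overhead refer to fixed $G,\epsilon,\delta$, all sufficiently large $d$, and a board of size

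$$b_0=k\lceil\log_4(2k/\delta)\rceil .$$

They remain true for any larger board of size $o(d)$.

Finally, $\rho(G)$ is the minimum total weight of a nonnegative weighting of the cliques that covers each vertex with weight at least 1. By linear programming duality,

$$\rho(G)=\max\Big\{\sum_j w_j:\ w\ge0,\ \sum_{j\in K}w_j\le1\text{ for every clique }K\Big\}. \tag{2}$$

## 3 Sample Complexity Upper Bounds

Both of our algorithms repeatedly serve most of the remaining players. A *round procedure* receives a set $A$ of active players and allocates some fresh cells on their tapes. The allocation depends only on $A$, fresh bits of the seed, and the marginals if they are known. Each $i\in A$ then computes a classifier $g_i$ from the allocated cells in $N[i]$. We require that, on every instance,

$$\mathbb E\,\big|\{i\in A:\mathrm{err}_{D_i}(g_i)>\epsilon/2\}\big|\ \le\ |A|/8. \tag{3}$$

> **Algorithm 1.** Set $A=[k]$, and repeat the following at most $R=\lceil\log_4(2k/\delta)\rceil$ times, stopping if $A$ is empty.
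>
> 1. Run the round procedure on $A$.
> 2. Each $i\in A$ evaluates $g_i$ on $\Theta(\log(kR/\delta)/\epsilon)$ fresh examples of its own. It posts one bit, saying whether the empirical error is at most $3\epsilon/4$.
> 3. Players who pass this test set $f_i=g_i$ and leave $A$.
>
> Any remaining player outputs an arbitrary classifier.

**Lemma 3.1.** *Suppose that the round procedure allocates at most $L\min\{|A|,\tau\}+|A|$ cells, where $1\le\tau\le k$. Then Algorithm 1 is $G$-local, uses at most $b_0$ bits, and $(\epsilon,\delta)$-learns $\mathcal F$ with sample complexity*

$$O\Big(L\tau\log\frac{2k}{\tau}+\frac k\epsilon\log\frac k\delta\Big).$$

The proof follows the argument of [3] and appears in Appendix A.

### 3.1 Unknown Marginals

**Theorem 3.2.** *For every $G$ and $\mathcal F$, there is a $G$-local algorithm with a board of $b_0$ bits that $(\epsilon,\delta)$-learns $\mathcal F$ with sample complexity*

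$$O\Big(\frac1\epsilon\Big(\rho d\log\frac{2k}{\rho}+k\log\frac k\delta\Big)\Big).$$

*With no board, the same bound holds with $\log^2(2k)$ in place of $\log(2k/\rho)$.*

*Proof.* We describe a round procedure. Draw $\lceil3\rho\rceil$ cliques independently, with probabilities proportional to an optimal fractional cover. Assign each active player to the first drawn clique that contains it. A player is left unassigned with probability at most $e^{-3}<1/16$, in which case its classifier is arbitrary.

Each nonempty group draws $n=\lceil32d/\epsilon\rceil$ examples from the uniform mixture of its members' distributions, using the seed to choose the sources. All members can read these examples. They apply the one-inclusion predictor, whose expected error on the mixture is at most $d/(n+1)\le\epsilon/32$ [14]. By Markov's inequality, the expected fraction of the group with error above $\epsilon/2$ is at most $1/16$. This gives (3). There are at most $4\min\{|A|,\rho\}$ groups, so Lemma 3.1 applies with $L=4n$ and $\tau=\rho$.

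For the second statement, note that $\lceil\rho\ln(2k)\rceil$ cliques drawn in the same way cover all players with positive probability. Hence there is a partition into at most that many cliques. Run the algorithm above inside each part, with confidence parameter $\delta/k$. Every member of a part can compute all test outcomes of that part, so no board is needed. ∎

### 3.2 Known Marginals

**Theorem 3.3.** *For every $G$ and $\mathcal F$, with known marginals, there is a $G$-local algorithm with a board of $b_0$ bits that $(\epsilon,\delta)$-learns $\mathcal F$ with sample complexity*

$$O\Big(\frac1\epsilon\Big(\eta d\log\frac\eta\epsilon\,\log(2k)+k\log\frac k\delta\Big)\Big).$$

Suppose first that the target is drawn from a known prior. We seek an allocation in which every player samples just until its next label is nearly predictable from its neighborhood. In such an allocation, each label that a player collects carries entropy that its neighbors' samples do not explain. Inequality (1) limits the total amount of this entropy, and therefore the number of samples.

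Set

$$\gamma=\epsilon/32,\qquad \lambda=\eta/\gamma,\qquad L=2d\lambda\log\lambda .$$

Taking only one nonconstant variable in (1) shows that $\eta\ge1$. Hence $\lambda\ge320$.

**Lemma 3.4.** *Fix the marginals, a nonempty set $A\subseteq[k]$, and a finitely supported prior $\mu$ on $\mathcal F$. There is an allocation of at most $L+|A|$ cells to the tapes in $A$ with the following property. If $f^*\sim\mu$, and $g_i$ predicts the more likely label given the allocated cells in $N[i]$, then*

$$\frac1{|A|}\sum_{i\in A}\mathbb E\,\mathrm{err}_{D_i}(g_i)\le\gamma/2 .$$

*Proof.* For an integer allocation $a\in\mathbb Z_{\ge0}^A$, define

$$h_i(a)=H\big(f^*(x)\ \big|\ x,\text{ the first }a_j\text{ cells of tape }j\text{ for each }j\in N[i]\cap A\big),$$

where $x\sim D_i$ is a fresh point. This quantity is nonincreasing in $a_i$.

For a real vector $m\ge0$, obtain $\tilde m$ by rounding the coordinates independently to adjacent integers, with $\mathbb E\tilde m=m$. Set $h_i(m)=\mathbb E\,h_i(\tilde m)$, which is continuous in $m$.

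Consider the map on $[0,L+1]^A$ that replaces each $m_i$ by $m_i+h_i(m)-\gamma$, clipped to $[0,L+1]$. By Brouwer's theorem, it has a fixed point $m$. At this point,

$$m_i>0\ \Rightarrow\ h_i(m)\ge\gamma,\qquad\qquad m_i<L+1\ \Rightarrow\ h_i(m)\le\gamma. \tag{4}$$

We now bound $\sum_i m_i$. Let $W$ consist of $\tilde m$ and all unlabeled points on the tapes. For $j\in A$, let $Y_j$ be the sequence of the first $\tilde m_j$ labels on tape $j$. For $j\notin A$, let $Y_j$ be constant.

Fix $i\in A$ and put $\psi(t)=\mathbb E\,h_i(t,\tilde m_{-i})$ for integers $t\ge0$. Apply the chain rule to the labels in $Y_i$. In each term, the points whose labels are neither predicted nor conditioned on are independent of the other variables, so they can be dropped from the conditioning. Since $\tilde m_i$ is independent of $\tilde m_{-i}$, we obtain

$$H(Y_i\mid Y_{N(i)},W)=\mathbb E\sum_{t=0}^{\tilde m_i-1}\psi(t)\ \ge\ m_i\,\psi(\lfloor m_i\rfloor)\ \ge\ m_i\,h_i(m)\ \ge\ \gamma m_i .$$

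The first two inequalities hold because $\psi$ is nonincreasing, and the last follows from (4).

Apply (1) conditionally on each value of $W$, and average. This gives

$$\gamma\sum_i m_i\le\eta\,H(Y_1,\dots,Y_k\mid W).$$

By Sauer's lemma, $\mathcal F$ labels $n$ points in at most $(e(1+n/d))^d$ ways. Writing $u=\sum_i m_i/d$ and using Jensen's inequality, we get

$$u\le\lambda\log(e(1+u)).$$

The function $u/\log(e(1+u))$ is increasing. At $u=2\lambda\log\lambda$ it exceeds $\lambda$, because $e(1+2\lambda\log\lambda)<\lambda^2$ for $\lambda\ge320$. Therefore $\sum_i m_i\le L$.

In particular, every $m_i$ is below $L+1$, so (4) gives $h_i(m)\le\gamma$ for all $i\in A$. A bit with mean $p$ has entropy at least $2\min\{p,1-p\}$. Thus each player has expected error at most $\gamma/2$ under the random allocation $\tilde m$. Some value of $\tilde m$ attains this bound on average over the players, and every value has total at most $L+|A|$. ∎

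A minimax argument, given in Appendix B, removes the prior.

**Lemma 3.5.** *With known marginals, there is a round procedure that allocates at most $L+|A|$ cells.*

*Proof of Theorem 3.3.* Apply Lemma 3.1 with $\tau=1$ to the procedure of Lemma 3.5. ∎

## 4 Sample Complexity Lower Bounds

Our hard instances are described by tables. A *table* $M$ has a finite set $\mathcal R$ of rows and one column per player. Column $j$ has entries in a finite alphabet $\Sigma_j\cup\{*\}$. A table and a row $a^*$ define the following instance.

- **Instance space:** $\mathcal X=\{0,1\}^{\mathcal R}$.
- **Hypothesis class:** the coordinate functions $x\mapsto x_a$, for $a\in\mathcal R$.
- **Target function:** $f^*(x)=x_{a^*}$.
- **Players' distributions:** a draw from $D_j$ is *live* with probability $5\epsilon$, and is the zero vector otherwise. For a live draw, choose $\varphi:\Sigma_j\to\{0,1\}$ uniformly at random, set $\varphi(*)=0$, and output $(\varphi(M_{a,j}))_{a\in\mathcal R}$.

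Write $\mathcal P_d$ for the class of coordinate functions when $|\mathcal R|=2^d$. It has $2^d$ members and VC dimension $d$. A table with fewer rows gives an instance of $\mathcal P_d$ after padding with rows consisting entirely of $*$.

Player $i$ essentially has to identify the symbol $Z_i=M_{a^*,i}$. The next lemma, proved in Appendix C, charges it for the uncertainty that its neighbors leave.

**Lemma 4.1.** *Let $(M,a^*)$ be random, with fixed row set and alphabets. Let $V_i$ consist of $Z_{N(i)}$ together with the columns in $N[i]$ if the marginals are unknown, or with all columns if they are known. Suppose that $\Pr[Z_i=\sigma\mid V_i]\le2^{-s_i}$ almost surely, for all $i$ and $\sigma$. Then any $G$-local algorithm with a board of $b$ bits that $(\epsilon,\delta)$-learns these instances has sample complexity at least*

$$\frac1{10\epsilon}\sum_{i=1}^k(s_i-b-2).$$

### 4.1 Lower Bound for Unknown Marginals

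**Theorem 4.2.** *For every $G$ and $d\ge2$, with unknown marginals, any $G$-local algorithm with a board of $b$ bits that $(\epsilon,\delta)$-learns $\mathcal P_d$ has sample complexity at least*

$$\frac{\rho d-k(\log k+b+5)}{10\epsilon}.$$

*Proof.* Let $w$ attain the maximum in (2), and set

$$s_j=\max\{0,\lfloor(d-2)w_j-\log k\rfloor\},\qquad q_j=2^{s_j},\qquad Q=\prod_j[q_j].$$

Since $\rho\le k$, we have

$$\sum_j s_j\ge\rho d-k(\log k+3). \tag{5}$$

Moreover, $q_j-1\le2^{(d-2)w_j}/k$. Counting the empty set as a clique, it follows that

$$\sum_{K\text{ clique}}\ \prod_{j\in K}(q_j-1)\ \le\ 2^{d-2}\sum_{K\subseteq[k]}k^{-|K|}\ \le\ e\cdot2^{d-2}<2^d. \tag{6}$$

Draw $z$ uniformly from $Q$. For $y\in Q$, let $\Delta(y,z)=\{j:y_j\ne z_j\}$. Create one row for every $y$ such that $\Delta(y,z)$ is a clique, with entries

$$M_{y,j}=\begin{cases}y_j&\text{if }\Delta(y,z)\subseteq N[j],\\ *&\text{otherwise.}\end{cases}$$

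By (6), there are fewer than $2^d$ such rows. Pad the table to $2^d$ rows, and permute the rows uniformly at random. The target is the row created for $y=z$, so $Z_j=z_j$ for all $j$.

**Claim 4.3.** *If $z$ and $z'$ differ only in coordinate $i$, then their tables have the same multiset of rows after restriction to the columns in $N[i]$.*

*Proof of Claim 4.3.* We match each row $y$ for $z$ with a row for $z'$. Write $\Delta=\Delta(y,z)$.

Suppose that $\Delta\subseteq N[i]$. Then $\Delta\cup\{i\}$ is a clique inside $N[i]$, and so is its subset $\Delta(y,z')$. We match $y$ with itself. The sets $\Delta(y,z)$ and $\Delta(y,z')$ can differ only in $i$, and $i\in N[j]$ for every $j\in N[i]$. Hence the two rows agree in each column $j\in N[i]$.

Suppose instead that $\Delta\not\subseteq N[i]$. Because $\Delta$ is a clique, $i\notin\Delta$, so $y_i=z_i$. We match $y$ with the vector $y'$ obtained by replacing $y_i$ with $z_i'$. Then $\Delta(y',z')=\Delta$. Both rows have $*$ in column $i$, and they agree in all other columns.

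Exchanging $z$ and $z'$ inverts this matching, so it is a bijection. In particular, the numbers of padding rows are also equal. ∎

Since the rows are permuted uniformly, the claim shows that the joint law of the columns in $N[i]$, given $z$, does not depend on $z_i$. Thus $z_i$ remains uniform given these columns and $z_{-i}$, and therefore given $V_i$. The theorem follows from Lemma 4.1 and (5). ∎

### 4.2 Lower Bound for Known Marginals

**Theorem 4.4.** *For every $G$ there is a $d_0(G)$ such that the following holds for $d\ge d_0(G)$. Even with known marginals, any $G$-local algorithm with a board of $b$ bits that $(\epsilon,\delta)$-learns $\mathcal P_d$ has sample complexity at least*

$$\frac{\eta d/2-k(b+2)}{10\epsilon}.$$

*Proof.* Choose $Y=(Y_1,\dots,Y_k)$ on a finite product alphabet $\Gamma$ with $H(Y)>0$ and

$$\sum_iH(Y_i\mid Y_{N(i)})>\tfrac34\eta\,H(Y).$$

By continuity, we may take all probabilities to be rational. Let $n$ be the largest multiple of their common denominator for which $nH(Y)\le d$.

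The table has one row for each sequence in $\Gamma^n$ whose empirical distribution equals the law of $Y$. Its entry in column $j$ is the sequence of $j$-th coordinates. The table is fixed, and the target is a uniformly random one of these rows.

For $S\subseteq[k]$, symmetry under permutations of the $n$ positions shows that $Z_S$ is uniform on the set $T_S$ of sequences whose empirical distribution is the law of $Y_S$. The standard bounds on type classes [6, Theorem 11.1.3] give

$$(n+1)^{-|\Gamma|}\,2^{nH(Y_S)}\le|T_S|\le2^{nH(Y_S)}.$$

In particular, there are at most $2^d$ rows, and we pad to $2^d$. Given $Z_{N(i)}$, every possible value of $Z_i$ has probability $|T_{N(i)}|/|T_{N[i]}|\le2^{-s_i}$, where

$$s_i=nH(Y_i\mid Y_{N(i)})-|\Gamma|\log(n+1).$$

Hence $\sum_i s_i\ge\frac34\eta d-O(\log d)$, with a constant depending only on $G$ and the chosen $Y$. This is at least $\eta d/2$ for large $d$, and Lemma 4.1 completes the proof. ∎

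## 5 Comparing the Overheads

**Theorem 5.1.** *The following statements hold.*

1. *Every graph satisfies $\alpha(G)\le\eta(G)\le\rho(G)$. In particular, the three coincide on perfect graphs.*
2. *For each $t\ge1$, there is a graph on $k=5^t$ vertices with $\eta=2^t$ and $\rho\ge(5/2)^t$.*
3. *For each $\xi>0$, there are a constant $a$ and arbitrarily large graphs with $\alpha\le a$ and $\eta\ge k^{1-\xi}$.*

*Proof.* **Part 1.** For the first inequality, assign the same fair bit to all vertices of a maximum independent set, and constants to the other vertices. For the second, the chain rule gives, for each clique $K$,

$$\sum_{i\in K}H(Y_i\mid Y_{N(i)})\le\sum_{i\in K}H(Y_i\mid Y_{K\cap[i-1]})=H(Y_K)\le H(Y).$$

Sum these inequalities with the weights of an optimal fractional cover. A perfect graph can be covered by $\alpha$ cliques, which gives the final assertion.

**Part 2.** Begin with the five-cycle, and abbreviate $H(Y_S)$ to $H_S$. The five terms on the left of (1) are at most, in order,

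$$H_1,\qquad H(Y)-H_{13},\qquad H_3,\qquad H(Y)-H_{35},\qquad H_{15}-H_1 .$$

Submodularity gives $H_{13}+H_{35}\ge H_{135}+H_3\ge H_{15}+H_3$. Thus the terms sum to at most $2H(Y)$, so $\eta(C_5)\le2$.

In the lexicographic product $G[G']$, the vertices $(u,v)$ and $(u',v')$ are adjacent if $u\sim u'$, or if $u=u'$ and $v\sim v'$. Given variables $Y_{u,v}$, let $B_u=(Y_{u,v})_v$. Apply (1) for $G'$ conditionally on $B_{N(u)}$, and then apply (1) for $G$:

$$\sum_{u,v}H\big(Y_{u,v}\mid Y_{u,N(v)},B_{N(u)}\big)\le\eta(G')\sum_uH(B_u\mid B_{N(u)})\le\eta(G')\eta(G)H(Y).$$

The $t$-th lexicographic power of $C_5$ therefore has $\eta\le2^t$. Independence and clique numbers multiply under this product, so both equal $2^t$. Part 1 now gives $\eta=2^t$, and the weights $w_j=2^{-t}$ in (2) give $\rho\ge(5/2)^t$.

**Part 3.** Chawin and Haviv [8, Theorem 1.1] prove that there is a $c>0$ with the following property. For all integers $r\ge a\ge2$, there is a set of $k\ge r^{ca/\log a}$ vectors $v\in\mathbb F_2^r$ with $\langle v,v\rangle=1$, among any $a+1$ of which two are orthogonal.

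Join two of these vectors when they are orthogonal, so that $\alpha\le a$. Let $Y_v=\langle v,u\rangle$ for a uniformly random $u\in\mathbb F_2^r$. Replacing $u$ by $u+v$ flips $Y_v$ and preserves $Y_{N(v)}$. Hence $H(Y_v\mid Y_{N(v)})=1$, whereas $H(Y)\le r$. It follows that

$$\eta\ge k/r\ge k^{1-(\log a)/(ca)},$$

and it remains to choose $a$ large enough. ∎

Parts 2 and 3 give the corresponding claims of Section 1.1, since $\log_52<0.431$ and $\log_5(5/2)>0.569$. For the claim about random graphs, recall that at any fixed edge probability below 1, the largest clique has size $O(\log k)$ with high probability. Uniform weights in (2) then give $\rho=\Omega(k/\log k)$.

Several questions remain open. We do not know the Han number of a random graph, or whether the board in Theorem 3.3 is necessary. We also make no claim of computational efficiency, and our proof gives no explicit bound on $d_0(G)$.

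## References

[1] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

[2] A. Blasiak, R. Kleinberg, and E. Lubetzky. Lexicographic products and the power of non-linear network coding. *FOCS*, 2011.

[3] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. *NIPS*, 2017.

[4] A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. *ICML*, 2021.

[5] A. Blum, S. Heinecke, and L. Reyzin. Communication-aware collaborative learning. *AAAI*, 2021.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[7] N. Cesa-Bianchi, T. Cesari, and C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. *ALT*, 2020.

[8] D. Chawin and I. Haviv. Nearly orthogonal sets over finite fields. *SoCG*, 2024. arXiv:2402.08274.

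[9] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

[10] N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

[11] N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

[12] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.

[13] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

[14] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[15] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NIPS*, 2011.

[16] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

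[17] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

[18] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

[19] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

## A Proof of Lemma 3.1

The active set can be read from the board, so every program knows which cells belong to each round. At most $kR=b_0$ bits are posted.

Let $\delta'=\delta/(2kR)$. By the Chernoff bound, the test size can be chosen so that a classifier of error at most $\epsilon/2$ fails with probability at most $\delta'$, and a classifier of error above $\epsilon$ passes with probability at most $\delta'$.

Let $A_r$ be the active set after $r$ rounds. By (3),

$$\mathbb E\big[|A_{r+1}|\ \big|\ A_r\big]\le(1/8+\delta')|A_r|\le|A_r|/4,$$

so $\mathbb E|A_r|\le k4^{-r}$. The probability that anyone remains after $R$ rounds is therefore at most $\delta/2$. The probability that some classifier of error above $\epsilon$ passes is at most $kR\delta'=\delta/2$. This proves correctness.

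The expected number of tests is at most $\sum_r k4^{-r}\le4k/3$, and each uses $O(\log(k/\delta)/\epsilon)$ samples. By Jensen's inequality, the expected cost of the round procedures is at most

$$L\sum_{r\ge0}\min\{k4^{-r},\tau\}+\frac{4k}3=O\Big(L\tau\log\frac{2k}\tau+k\Big).$$

Adding the two costs proves the lemma. ∎

## B Proof of Lemma 3.5

Let $\zeta=\gamma/(L+k+1)$. A class of finite VC dimension has a finite cover of any positive radius, in disagreement probability, under any distribution [19]. Take such a cover $\mathcal F_0\subseteq\mathcal F$ of radius $\zeta/k$ under $\frac1k\sum_iD_i$. Every $f\in\mathcal F$ then has a representative in $\mathcal F_0$ that is within $\zeta$ of $f$ under every $D_i$.

Fix a nonempty $A$. Each prior on $\mathcal F_0$ yields, through Lemma 3.4, a *strategy*: an allocation together with local prediction rules. We define these rules arbitrarily on samples that are inconsistent with the prior. The *loss* of a strategy on a target is its expected error averaged over $A$, so each strategy has a loss vector in $[0,1]^{\mathcal F_0}$.

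Choose finitely many strategies whose loss vectors approximate all the others to within $\gamma/2$ in the supremum norm. For every prior, one of the chosen strategies has average loss at most $\gamma$. By von Neumann's minimax theorem, some mixture of them has loss at most $\gamma$ on every target in $\mathcal F_0$. This mixture depends only on $G,\mathcal F,\epsilon,A$ and the marginals, so the players can draw from it with their common seed.

Now let $f^*\in\mathcal F$ be arbitrary, with representative $f_0$. With probability at least $1-(L+k)\zeta$, the two functions agree on all allocated cells, and therefore lead to the same classifiers. Measuring a classifier against $f^*$ instead of $f_0$ changes its error by at most $\zeta$. The loss on $f^*$ is thus at most

$$\gamma+(L+k+1)\zeta=2\gamma=\epsilon/16 .$$

Markov's inequality gives (3). ∎

## C Proof of Lemma 4.1

Pad the board to exactly $b$ bits. Let $\omega$ consist of the seed, together with the live indicator and the function $\varphi$ of every cell. It is independent of $(M,a^*)$.

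Fix a player $i$, and condition on $(V_i,\omega)$. This determines the neighbors' tapes, the unlabeled points on tape $i$, the labels of its non-live cells, and $D_i$. It also determines all marginals when these are known to the algorithm. If we further fix a string as the contents of the board, program $i$ becomes a deterministic decision tree that branches only on the labels of live cells of tape $i$. Over all board strings, it can therefore produce at most $2^{b+t}$ different classifiers after reading at most $t$ such cells.

Two rows with the same entry in column $i$ agree almost surely under $D_i$. Two rows with different entries disagree with probability $5\epsilon/2>2\epsilon$. Hence each classifier has error at most $\epsilon$ for at most one value of $Z_i$.

Let $\ell_i$ be the number of live cells among the first $n_i$ cells of tape $i$. For every integer $t\ge0$, we have shown that

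$$\Pr[\ell_i\le t]\le\delta+2^{\,b+t-s_i}.$$

If $s_i\ge b+2$, take $t=\lfloor s_i-b-2\rfloor$. The right side is then less than $1/2$, so

$$\mathbb E\,\ell_i\ge(t+1)/2\ge(s_i-b-2)/2 .$$

The resulting bound on $\mathbb E\,\ell_i$ is trivial if $s_i<b+2$.

Whether a given cell is ever read is decided before anyone sees it, and is therefore independent of whether it is live. Summing over cells gives $\mathbb E\,\ell_i=5\epsilon\,\mathbb E\,n_i$. Summing over players proves the bound on average over the random instance, and hence for some instance. ∎

## D Extension to One-Way Sharing

Suppose that $G$ is directed, with $N(i)$ the set of other players whose tapes $i$ may read. Define $\eta(G)$ by (1), as before. The proofs of Theorem 3.3, Lemma 4.1, and Theorem 4.4 never use symmetry, so these results continue to hold.

Let $G^\circ$ be the undirected graph of pairs who may read each other's tapes. Theorem 3.2 applies with $\rho(G^\circ)$, by ignoring all one-way permissions. For the worst class, with unknown marginals and large $d$, this loses at most a logarithmic factor.

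**Theorem D.1.** *For every directed $G$ and $d\ge k+2$, there is a class of VC dimension at most $d$ with the following property. With unknown marginals, any $G$-local algorithm with a board of $b$ bits that $(\epsilon,\delta)$-learns the class has sample complexity at least*

$$\frac{\rho(G^\circ)(d-k)-k(\log k+b+5)}{10\epsilon}.$$

*Proof.* Define $s_j$, $q_j$, and $Q$ as in Theorem 4.2, for the graph $G^\circ$ and dimension $d-k$. Let $U_j=\{i:j\notin N[i]\}$ be the set of players who cannot read tape $j$. For $z\in Q$, define a table $M^z$ with row set $Q$ by

$$M^z_{y,j}=\begin{cases}y_j&\text{if }y\text{ and }z\text{ agree on }U_j,\\ *&\text{otherwise.}\end{cases}$$

Draw $z$ uniformly, and let the target be row $z$ of $M^z$. Then $Z_j=z_j$ for all $j$. If $j\in N[i]$, then $i\notin U_j$, so column $j$ does not depend on $z_i$. Thus $z_i$ is uniform given $V_i$, and Lemma 4.1 together with (5) gives the stated bound.

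It remains to specify the class and bound its dimension. Restrict the coordinate functions to the union of the supports of all these instances. Let $S$ be a shattered set, and let $z$ be a row that labels all of $S$ by 1. Each $x\in S$ has the form $(\varphi(M^{z'}_{y,j}))_y$ for some $z'$, $j$, and $\varphi$. Since $x_z=1$, the vectors $z$ and $z'$ agree on $U_j$, so $M^{z'}$ and $M^z$ have the same column $j$. Consequently, the labeling of $S$ by coordinate $y$ is determined by row $y$ of $M^z$.

That row is specified by three things: the set $J$ of its entries other than $*$, the set $K=\{j\in J:y_j\ne z_j\}$, and the values $y_K$. For distinct $i,j\in K$, the facts $y_i\ne z_i$ and $j\in J$ imply $i\notin U_j$. Symmetrically, $j\notin U_i$. Hence $K$ is a clique of $G^\circ$. By (6), there are at most $2^k\cdot2^{d-k}$ distinct rows, so $|S|\le d$. ∎

For example, let $N(i)=\{1,\dots,i-1\}$. The chain rule gives $\eta(G)=1$, while $G^\circ$ has no edges. At constant $\epsilon$, the overhead is therefore $\Theta(k)$ with unknown marginals and $O(\log(2k))$ with known marginals.
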